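# On the least growth of the couplings in scalable networks rejecting polynomial disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Russo reject polynomial disturbances in delayed networks by means of $m$ integral layers. Their contraction conditions need a coupling that grows linearly. We determine how far this growth can be reduced for identical integrator agents that all hear the leader, when scalability must survive weak time-varying links between the agents. The couplings are odd, concave on the positive half-line and of power growth. For ramps ($m=2$) the least growth exponent is exactly $1/2$. Below it, for instance with $\tanh$ in every layer, a large constant disturbance makes the error unbounded whatever the gains and the graph. For every $m\ge2$, the least exponent is $m/(m+1)$ if the links grow like the leader couplings on all layers, and $(m-1)/m$ if the first integral layer is exempt.

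## 1. Introduction

Saturating couplings are attractive in large networks because they moderate the reaction of an agent to a large error. Integral action is attractive because it removes persistent disturbances. Xie and Russo (2022a) combine the two in a multiplex protocol that rejects ramps and is *scalable*, meaning that its error bounds do not depend on the number of agents. In their robot formation the links between robots saturate, while the couplings to the leader are linear. Their conditions do not allow all the leader couplings to be sublinear (Remark 1). We ask how much growth the architecture really needs. To answer, we: (1) construct scalable protocols with sublinear couplings; (2) prove matching lower bounds; (3) apply both to the formation problem.

### Related works

Scalability of delayed nonlinear networks was studied through contraction by Xie, Russo and Middleton (2021). Xie and Russo (2022a) added ramp rejection, and Xie and Russo (2022b) extended the result to any number of layers. These works give sufficient conditions.

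The error equations of one agent are those of an observer for a chain of $m+1$ integrators, where sublinear designs are known. The differentiator of Levant (2003) uses the exponents $(m-k)/(m+1)$, $k=0,\dots,m$. The observers of Andrieu, Praly and Astolfi (2008) have larger exponents, which can approach these. Cruz-Zavala and Moreno (2019) gave Lyapunov functions for Levant's design. Aldana-López (2026) treats its distributed versions, with the same exponents, on fixed graphs without delays. Thus the smallest leading exponent we know of is $m/(m+1)$, which is $2/3$ for ramps.

On the negative side, a saturated linear feedback cannot globally stabilize three integrators (Fuller, 1969; Sussmann and Yang, 1991). That result concerns one saturated input, and nested saturations of the full state overcome it (Teel, 1992). Here each layer has its own nonlinearity and sees only position errors. We know of no earlier sharp lower bound on growth in this setting.

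### Statement of contributions

We work with the protocols of Section 3. We call a design *tolerant* if it is scalable for all sufficiently weak, possibly time-varying, links. The conditions of Xie and Russo imply tolerance.

(i) For every $m\ge2$ we construct tolerant designs with any leading exponent between $(m-1)/m$ and $m/(m+1)$. They allow directed graphs and bounded time-varying delays (Proposition 1).

(ii) When the links on layer 0 grow at least as fast as its leader coupling, we derive one necessary inequality on the exponents for each integral layer (Proposition 2). The construction attains all of them at once. This gives the exact thresholds $m/(m+1)$ and $(m-1)/m$ for the two classes in the abstract (Corollary 1).

(iii) For ramps, no choice of links permits an exponent below $1/2$. The obstruction extends to heterogeneous vector networks whose integral layers are gradients up to bounded terms and whose top layer is restoring (Proposition 3).

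## 2. Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line, and $O(X)$ is a quantity of modulus at most $CX$. Functions of class $\mathcal K$ and $\mathcal{KL}$ are defined for all non-negative arguments.

A *shape of exponent* $\alpha\in[0,1]$ is a smooth odd function $g$ that is concave on $[0,\infty)$ and satisfies $cs^\alpha\le g(s)\le Cs^\alpha$ for $s\ge1$. Increasing linear functions have exponent 1, and $\tanh$ has exponent 0. A shape is non-decreasing and globally Lipschitz. For $s>0$ and $L\ge1$ it satisfies $g(s)>0$, $g'(s)\le g(s)/s$ and $g(Ls)\le Lg(s)$.

Let $\langle s\rangle=(1+s^2)^{1/2}$ and, for $\alpha\ge0$, let $\psi_\alpha(s)=s\langle s\rangle^{\alpha-1}$. Then

$$\min(1,\alpha)\langle s\rangle^{\alpha-1}\le\psi_\alpha'(s)\le\max(1,\alpha)\langle s\rangle^{\alpha-1}.\tag{1}$$

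For $\alpha>0$, $\psi_\alpha$ is a diffeomorphism of $\mathbb R$. For $\alpha\le1$ it is a shape, since $\psi_\alpha''=(\alpha-1)s(3+\alpha s^2)\langle s\rangle^{\alpha-5}$. Every shape of exponent $\alpha$ is at most $C\psi_\alpha$ on $[0,\infty)$. We often use two further facts: $\psi_\alpha(s)$ is non-decreasing in $\alpha$ for $s\ge0$, and $\psi_\alpha(s)\psi_{\alpha'}(s)$ depends on $\alpha,\alpha'$ only through their sum.

For $\rho>0$, $|u|\le1$ and $\kappa=\langle\rho\rangle^{-2}$ we have

$$\frac{\psi_\alpha(\rho u)}{\psi_\alpha(\rho)}=u\big(\kappa+(1-\kappa)u^2\big)^{(\alpha-1)/2}.\tag{2}$$

For $\alpha=0$, the right side has the sign of $u$ and modulus in $[|u|,1]$. For $\alpha>0$, it extends continuously to $(u,\kappa)\in[-1,1]\times[0,1]$ and is strictly increasing in $u$. By compactness, for fixed $\alpha,\vartheta>0$,

$$|\psi_\alpha(s)-\psi_\alpha(s')|\ge c\,\psi_\alpha(\rho)\quad\text{if } |s|,|s'|\le\rho,\ |s-s'|\ge\vartheta\rho.\tag{3}$$

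Below, $z_{m+1}=0$ and $\xi_{m+1}=0$.

**Lemma 1.** *There is $M=M(m)$ with the following property. Let $B,\omega>0$, and let $z_0,\dots,z_m$ be locally absolutely continuous on a closed interval of length at least $1/\omega$. If $|z_0|\le B$ and $|\dot z_k-z_{k+1}|\le B\omega^{k+1}$ for all $k$, then $|z_k|\le MB\omega^k$ on the interval.*

*Proof.* Rescale to $B=\omega=1$. Every $t$ is an endpoint of a subinterval of length $1/2$. On it, $z_0(t+s)$ differs from $\sum_kz_k(t)s^k/k!$ by at most $e^{1/2}-1<1$. This polynomial is therefore bounded by 2 on $[0,1/2]$ or on $[-1/2,0]$, which bounds its coefficients. ∎

**Lemma 2.** *Consider a smooth system $\dot z_k=z_{k+1}+b_k(z)$, $k=0,\dots,m$, on $\mathbb R^{m+1}$. Let $0<A\le B$ and $\omega>0$, and assume that:*

*(i) $|b_k(z)|\le B\omega^{k+1}$ whenever $|z_0|\le A$;*

*(ii) $\sum_k\partial b_k/\partial z_k>0$ on the box $|z_0|\le A$, $|z_k|\le MB\omega^k$ $(k\ge1)$.*

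*Then every ball around the origin contains a point whose solution reaches $|z_0|=A$.*

*Proof.* Otherwise all solutions from some small ball keep $|z_0|<A$. They exist for all $t\ge0$ and stay in the box by Lemma 1. The divergence has a positive minimum on the box. By Liouville's formula the volume of the transported ball tends to infinity, a contradiction. ∎

The last lemma is a domination argument of the kind used for homogeneous observers; compare Andrieu et al. (2008, Lemma 2.13).

**Lemma 3.** *Let $\pi_1,\dots,\pi_m,\alpha_1,\dots,\alpha_{m-1}>0$ and $\alpha_m\ge0$, with $\pi_k+\alpha_k$ independent of $k$. For $\xi\in\mathbb R^m$ put $\rho=\max_k|\xi_k|$ and*

$$F_k=\big[\psi_{\pi_k}(\xi_k)-\psi_{\pi_k}(\xi_{k+1})\big]\big[\psi_{\alpha_k}(\xi_1)-\psi_{\alpha_k}(\xi_{k+1})\big].$$

*There are $\lambda_k>0$ such that $\sum_k\lambda_kF_k\ge\psi_{\pi_1}(\rho)\psi_{\alpha_1}(\rho)$ for all $\xi$.*

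*Proof.* Let $E$ be the closure of the bounded set of vectors $(F_1,\dots,F_m)/(\psi_{\pi_1}(\rho)\psi_{\alpha_1}(\rho))$, $\xi\ne0$. A point of $E$ is the limit along a sequence on which $\langle\rho\rangle^{-2}$ converges and $\xi/\rho\to u\ne0$. Set $u_{m+1}=0$, and let $j$ be the first index with $u_j\ne u_{j+1}$. By (2), the coordinates of the point before the $j$-th vanish. The $j$-th is positive because $u_1=u_j$.

So every point of $E$, and hence of its compact convex hull, has a positive first non-zero coordinate. The hull can therefore be strictly separated from the closed non-positive orthant. This gives a vector $\lambda\ge0$ whose scalar product with points of $E$ has a positive minimum. Increase each $\lambda_k$ slightly and rescale. ∎

## 3. Statement of the control problem

Fix $m\ge2$ and consider $N$ scalar agents

$$\dot x_i=f(t)+u_i+d_i,\qquad d_i=\bar d_i+w_i .$$

Here $\bar d_i$ is an unknown polynomial of degree less than $m$, and $w_i$ is bounded and piecewise continuous. The desired solution satisfies $\dot x_i^*=f(t)$, and the error is $e_i=x_i-x_i^*$. Vector agents with componentwise couplings are treated one coordinate at a time. The multiplex protocol is

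$$\begin{aligned}u_i&=h_{i,0}+r_{i,1},\qquad \dot r_{i,k}=h_{i,k}+r_{i,k+1}\quad(1\le k\le m),\qquad r_{i,m+1}=0,\\ h_{i,k}&=-g_k(e_i(t))+\sum_ja^k_{ij}(t)\,\ell_k\big(e_j(t-\tau(t))-e_i(t-\tau(t))\big).\end{aligned}\tag{4}$$

The delay is measurable, with $0\le\tau(t)\le\tau_{\max}$. Initial data are continuous on $[t_0-\tau_{\max},t_0]$.

A *design* consists of leader shapes $g_k$ and link shapes $\ell_k$, $k=0,\dots,m$. Their exponents are denoted by $\alpha_k$ and $\nu_k$. The *growth* of the design is the largest of these exponents. A *network* consists of a number $N$ and smooth weights $a^k_{ij}(t)\ge0$. Its *link strength* is $\sup_{i,k,t}\sum_ja^k_{ij}(t)$.

As in Xie and Russo (2022a,b), set $z_{i,0}=e_i$ and $z_{i,k}=r_{i,k}+\bar d_i^{(k-1)}$ for $1\le k\le m$. Dropping the index $i$, each agent obeys

$$\dot z_k=z_{k+1}-g_k(z_0)+v_k,\qquad k=0,\dots,m,\tag{5}$$

where $v_k$ is the link term of layer $k$, with $w_i$ added when $k=0$.

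### 3.1 Control goal

The first definition is that of Xie and Russo, with their two transient terms merged.

**Definition 1.** A family of closed-loop networks is *scalable* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution of every member satisfies

$$\max_i|e_i(t)|\le\beta\Big(\max_i\sup_{t_0-\tau_{\max}\le s\le t_0}|z_i(s)|,\ t-t_0\Big)+\gamma(\bar w),\qquad t\ge t_0,$$

where $\bar w=\max_i\sup_t|w_i(t)|$.

**Definition 2.** A design is *tolerant* if there is $\delta>0$ such that, for each $\tau_{\max}$, the family of all networks with link strength at most $\delta$ and delay at most $\tau_{\max}$ is scalable.

Our goal is to find the least growth of a tolerant design.

**Remark 1.** For (4), condition C2 of Xie and Russo says that the Jacobian of the vector field $\mathcal F$ of (5), with $v=0$, has a uniformly negative matrix measure in a fixed norm. Their condition C3 then holds for small link strength, because shapes have bounded slope. So every design they certify is tolerant.

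Such a design also has growth 1. Indeed, averaging the Jacobian along a segment gives $|\mathcal F(z)|\ge c|z|$. At $z=(s,g_0(s),\dots,g_{m-1}(s))$ this yields $|g_m(s)|\ge c|s|$.

## 4. Technical results

We begin with the construction.

**Proposition 1.** *Let $\frac{m-1}m\le p\le\frac m{m+1}$ and $\theta=1-p$. Put $\alpha_0=p$ and $\alpha_k=(m-k)\theta$ for $1\le k\le m$, and let*

$$g_k=\varepsilon^{k(k-1)/2}\,\psi_{\alpha_k}.$$

*Take any link shapes with*

$$\nu_k\le\alpha_k\quad(k\ne1),\qquad \nu_1\le\tfrac12(1+\alpha_1)-\theta .$$

*For every sufficiently small $\varepsilon>0$ this design is tolerant. One can take $\gamma(s)=C(s+s^{1/p})$, with $C$ independent of $\tau_{\max}$.*

*Proof.* Write $q=\alpha_1$, $\mu=(1+q)/2$ and $\nu=\mu-\theta$. The range of $p$ gives

$$0<\nu\le q\le p\le\mu<1,\qquad \mu+\nu=1+\alpha_2=p+q=2\mu-\theta.\tag{6}$$

Until $\varepsilon\in(0,1]$ is fixed, all constants are independent of it.

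*Step 1: coordinates.* For one agent (5), put

$$\xi_1=z_0,\qquad \xi_k=g_{k-1}^{-1}(z_k)\quad(2\le k\le m),\qquad y=z_1-\psi_p(\xi_2).$$

This is a global diffeomorphism fixing the origin. Let

$$\rho=\max_k|\xi_k|,\qquad R=\max\{\rho,\psi_\mu^{-1}(|y|)\},\qquad D=\psi_p(R)\psi_q(R).$$

In Steps 1–3 we consider times at which

$$|v_k|\le\varepsilon g_k(R)\quad(k\ne1),\qquad |v_1|\le\varepsilon\psi_\nu(R).\tag{7}$$

For $k\ge2$, equation (5) becomes

$$\psi'_{\alpha_{k-1}}(\xi_k)\dot\xi_k=\varepsilon^{k-1}\big[\psi_{\alpha_k}(\xi_{k+1})-\psi_{\alpha_k}(\xi_1)+O(\varepsilon\psi_{\alpha_k}(R))\big].\tag{8}$$

Since $\alpha_{k-1}-\alpha_k=\theta$, (1) gives $\dot\xi_k=O(\varepsilon^{k-1}\psi_p(R))$ for $k\ge2$. Since $p\ge q$ and $p-q+\alpha_2=p-\theta\le\nu$, it also gives

$$\psi_p'(\xi_2)\dot\xi_2=O\big(\varepsilon\langle R\rangle^{p-q}\psi_{\alpha_2}(R)\big)=O(\varepsilon\psi_\nu(R)).$$

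With $P=\psi_p(\xi_1)-\psi_p(\xi_2)$ and $Q=\psi_q(\xi_1)-\psi_q(\xi_2)$, the first two equations of (5) are therefore

$$\dot\xi_1=y-P+O(\varepsilon\psi_p(R)),\qquad \dot y=-Q+O(\varepsilon\psi_\nu(R)).\tag{9}$$

*Step 2: an energy.* Let $\pi_k=p+q-\alpha_k$. Then $\pi_1=p$, while $\pi_k\ge1$ and $\pi_k+\alpha_{k-1}=2\mu$ for $k\ge2$. Take $F_k,\lambda_k$ from Lemma 3 and define $V=\sum_k\lambda_kV_k$, where

$$\begin{aligned}V_1&=\tfrac12y^2+\int_{\xi_2}^{\xi_1}\big(\psi_q(s)-\psi_q(\xi_2)\big)\,ds,\\ V_k&=\varepsilon^{1-k}\int_{\xi_{k+1}}^{\xi_k}\big(\psi_{\pi_k}(s)-\psi_{\pi_k}(\xi_{k+1})\big)\psi'_{\alpha_{k-1}}(s)\,ds\qquad(k\ge2).\end{aligned}$$

Each integral lies between 0 and $4\psi_\mu(\rho)^2$. Some $k$ has $|\xi_k-\xi_{k+1}|\ge\rho/m$. For that $k$, apply (3) on the half of the integration interval adjacent to $\xi_k$. The integral is then at least $c\psi_\mu(\rho)^2$. Since $\psi_\mu(R)^2=\max\{\psi_\mu(\rho)^2,y^2\}$,

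$$c\,\psi_\mu(R)^2\le V\le C\varepsilon^{1-m}\psi_\mu(R)^2.\tag{10}$$

By (6), (8) and (9),

$$\dot V_1=y\dot y+Q\dot\xi_1-(\xi_1-\xi_2)\psi_q'(\xi_2)\dot\xi_2=-F_1+O(\varepsilon D).$$

For $k\ge2$, the variation of $\xi_k$ contributes $-F_k+O(\varepsilon D)$ to $\dot V_k$, by (8). If $k<m$, the variation of $\xi_{k+1}$ contributes

$$-\varepsilon^{1-k}\psi'_{\pi_k}(\xi_{k+1})\big[\psi_{\alpha_{k-1}}(\xi_k)-\psi_{\alpha_{k-1}}(\xi_{k+1})\big]\dot\xi_{k+1}=O\big(\varepsilon\langle R\rangle^{\pi_k-1}\psi_{\alpha_{k-1}}(R)\psi_p(R)\big),$$

which is $O(\varepsilon D)$. Lemma 3 now yields

$$\dot V\le-\psi_p(\rho)\psi_q(\rho)+C\varepsilon D.\tag{11}$$

*Step 3: dissipation in $y$.* For $\eta\in(0,1]$ let

$$W=\int_0^V(1+s)^{\theta/(2\mu)}\,ds-\eta\,\xi_1y .$$

We have $(m-1)\theta/(2\mu)=q/(1+q)\le1/2$. Hence (10) gives

$$c\langle R\rangle^\theta\le(1+V)^{\theta/(2\mu)}\le C\varepsilon^{-1/2}\langle R\rangle^\theta .$$

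Moreover, $\langle R\rangle^\theta D=\psi_\mu(R)^2$ and $\langle R\rangle^\theta\psi_p(\rho)\psi_q(\rho)\ge\psi_\mu(\rho)^2$. From (6) and (9),

$$\frac d{dt}(\xi_1y)=y^2-yP-\xi_1Q+O(\varepsilon\psi_\mu(R)^2)\ge\tfrac12y^2-4\psi_\mu(\rho)^2-C\varepsilon\psi_\mu(R)^2 .$$

Combining these estimates with (11) gives

$$\dot W\le-(c-4\eta)\psi_\mu(\rho)^2-\tfrac\eta2y^2+C\varepsilon^{1/2}\psi_\mu(R)^2 .$$

Put $\Omega(R)=\psi_\mu(R)\psi_{\mu+\theta}(R)$. The integral in $W$ is at least $c\,\Omega(R)$. Since $\mu+\theta\ge1$, we have $|\xi_1y|\le\Omega(R)$, and $\Omega(R)/R$ is increasing.

Fix first $\eta$ and then $\varepsilon$ small enough. Then $\dot W\le-c\psi_\mu(R)^2$, and there are positive constants $c_1,C_1,c_*$ such that

$$c_1\Omega(R)\le W\le C_1\Omega(R),\qquad \dot W\le-c_*\min(W,1)\ \text{ whenever (7) holds.}\tag{12}$$

*Step 4: the network.* By (12) and the monotonicity of $\Omega(R)/R$, there is $L\ge1$ such that $W(z')\le3W(z)$ implies $R(z')\le LR(z)$. Put $R_w=\psi_p^{-1}(2\bar w/\varepsilon)$ and $W_w=C_1\Omega(R_w)$. Suppose that, at time $t$, agent $i$ satisfies

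$$W(z_i(t))>W_w,\qquad W\big(z_j(t-\tau(t))\big)\le3W(z_i(t))\ \text{ for all } j.\tag{13}$$

Write $R=R(z_i(t))$. Then $\bar w\le\frac\varepsilon2\psi_p(R)$, and the link term of layer $k$ has modulus at most $\delta\ell_k(2LR)\le C\delta\psi_{\nu_k}(R)$. So (13) implies (7) for some $\delta>0$ that is independent of $N$ and $\tau_{\max}$.

Choose $0<c'<c_*$ with $c'\tau_{\max}\le\ln2$. Let $\zeta_0$ exceed the maximum of the $W(z_i)$ over the initial interval. Define $\zeta=\zeta_0$ up to time $t_0$, and $\dot\zeta=-c'\min(\zeta,1)$ afterwards. Then $\zeta>0$ and $\zeta(t-\tau_{\max})\le2\zeta(t)$.

We claim that $W(z_i)<\zeta+W_w$ for all $i$ and $t$. Suppose that equality first occurs at time $t_1$, for agent $i$. By continuity, (13) holds just before $t_1$. By (12) and $c'<c_*$, the function $W(z_i)-\zeta$ is then decreasing just before $t_1$. This is a contradiction.

Since $|e_i|\le R(z_i)$, we obtain

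$$|e_i(t)|\le\Omega^{-1}(2\zeta(t)/c_1)+\Omega^{-1}(2W_w/c_1).$$

The second term is at most $CR_w\le C(\bar w+\bar w^{1/p})$. Finally, let $\zeta_0$ decrease to the initial maximum. Because $W(z)$ is bounded by a class $\mathcal K$ function of $|z|$, the first term gives a class $\mathcal{KL}$ bound independent of the network. ∎

**Remark 2.** For $p=m/(m+1)$ the design is a smoothed version of Levant's. The $V_k$ with $k\ge2$ are modelled on the Lyapunov functions of Cruz-Zavala and Moreno (2019); see also Aldana-López (2026). Step 4 is a Razumikhin argument, as in Teel (1998). The new ingredient is to let layers 0 and 1 form an oscillator, with energy $V_1$. For $p<m/(m+1)$ its damping becomes negligible relative to its frequency at large amplitude, and the design is no longer homogeneous at infinity.

Weak links can excite such an oscillator, and the next result quantifies this for an arbitrary design. Set $\alpha_{-1}=1$. Let $\hat\alpha$ be the least concave function on $[-1,m]$ with $\hat\alpha(k)\ge\alpha_k$ for $k=-1,\dots,m$.

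**Proposition 2.** *Consider a design for which an agent without links satisfies the estimate of Definition 1.*

*(a) For all $A>0$, $\gamma(g_0(A)+1)\ge A$. In particular $\alpha_0>0$, and $\gamma(s)\ge cs^{1/\alpha_0}$ for large $s$.*

*(b) Suppose that $\nu_0\ge\alpha_0$ and that one of the inequalities*

$$\min(\alpha_k,\nu_k)\le\hat\alpha(k-1)-(1-\alpha_0),\qquad k=1,\dots,m,\tag{14}$$

*fails. Then, for every $\delta>0$, some finite network with link strength at most $\delta$, no delay and no disturbance has a periodic solution with non-zero error. Hence the design is not tolerant.*

*Proof.* (a) Apply Lemma 2 with $b_0=z_0/A$, $b_k=-g_k(z_0)$ for $k\ge1$, $\omega=1$ and $B$ large. The divergence is $1/A$, so solutions with arbitrarily small initial states reach $|z_0|=A$. Until then they are solutions of an agent without links, under the disturbance $w=g_0(z_0)+z_0/A$. Set $w=0$ afterwards, so that $\bar w\le g_0(A)+1$. Letting the initial state tend to zero in Definition 1 gives the claim.

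(b) Let (14) fail at $k=J$, and fix $\delta$. Constants below are independent of the large amplitude $A\ge4$. Put $\bar v_k=c_2A^{\min(\alpha_k,\nu_k)}$, with $c_2$ so small that $4\bar v_k\le\delta\ell_k(A/4)$. Call an input of (5) *admissible* if, for all $k$,

$$|v_k|\le\bar v_k,\qquad\text{and}\qquad v_kz_0\le0\ \text{ whenever } |z_0|\ge A/4 .$$

*Step 1: an admissible feedback that expands volume.* A supporting line of $\hat\alpha$ at $J-1$ provides $\sigma_0\ge1$ and $\sigma_1$ with

$$\sigma_0+(k+1)\sigma_1\ge\alpha_k\quad(0\le k\le m),\qquad \sigma_0+J\sigma_1=\hat\alpha(J-1).$$

Let $\omega=A^{\sigma_1}$ and $B=C_2A^{\sigma_0}$, with $C_2\ge1$ so large that $g_k(A)+\bar v_k\le B\omega^{k+1}$. Put

$$Z=MB\omega^J=MC_2A^{\hat\alpha(J-1)}.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. We have $\bar v_0=c_2A^{\alpha_0}$ and $\alpha_0>0$. So some fixed $\lambda>0$ satisfies $g_0(2\lambda A)\le\bar v_0/8$ for all large $A$. Define

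$$v_k(z)=-\frac{\bar v_kz_0}{2A}+\tilde v_k,\qquad \tilde v_0=g_0(z_0)\,\chi\Big(\frac{z_0}{\lambda A}\Big),\qquad \tilde v_J=\frac{\bar v_J}8\tanh\frac{z_J}Z,$$

with $\tilde v_k=0$ otherwise. Since $|\tilde v_k|\le\bar v_k/8$, this feedback is admissible while $|z_0|\le A$. It vanishes at the origin.

The function $g_0-\tilde v_0$ vanishes for $|z_0|\le\lambda A$. Elsewhere its derivative has modulus at most $g_0'(\lambda A)+Cg_0(2\lambda A)/(\lambda A)\le CA^{\alpha_0-1}$. On the box of Lemma 2, the closed loop therefore has divergence at least

$$\frac{\bar v_J}{20Z}-CA^{\alpha_0-1}=cA^{\min(\alpha_J,\nu_J)-\hat\alpha(J-1)}-CA^{\alpha_0-1}.$$

This is positive for large $A$, because (14) fails. Fix such an $A$. By Lemma 2, solutions starting arbitrarily near the origin reach $|z_0|=A$.

*Step 2: a periodic pulse.* Start such a solution at $t=0$. When $|z_0|$ first equals $7A/8$, switch the feedback off by a smooth factor of time with values in $[0,1]$. Do so quickly enough that $|z_0|<A$ during the switch. Afterwards $z_0\to0$ by hypothesis, and so $z\to0$ by Lemma 1 with $\omega=1$.

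Multiply this trajectory by a smooth cutoff that equals 1 on $[1,T-1]$ and is supported in $(0,T)$, with fixed profiles on the two end intervals. On those intervals $z$ and $\dot z$ are as small as we wish, provided the initial state is small and $T$ is large. The input that makes the cut-off trajectory solve (5) is then admissible there too.

Periodic extension gives a smooth $T$-periodic solution $\phi$ of (5) with a smooth admissible input. For some integer $L$, we have $|\phi_0|>3A/4$ on a closed interval of length $T/L$.

*Step 3: the agents supply each other's inputs.* Take $N=2L$ agents with trajectories $\pm\phi(t-jT/L)$, $j=1,\dots,L$. By oddness, each solves (5) with a smooth admissible input $v_i$.

The open sets $\{t:e_j(t)>3A/4\}$, $j=1,\dots,N$, cover the circle $\mathbb R/T\mathbb Z$. So do the sets $\{t:e_j(t)<-3A/4\}$. Let $\varphi_j^+$ and $\varphi_j^-$ be smooth partitions of unity subordinate to these two covers.

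Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 1 below $-A/4$ and to 0 above $A/4$. Set

$$v^+_{i,k}=\vartheta(e_i)v_{i,k}+\bar v_k\chi(4e_i/A),\qquad v^-_{i,k}=v^+_{i,k}-v_{i,k}.$$

Admissibility gives $0\le v^\pm_{i,k}\le2\bar v_k$. Also $v^+_{i,k}=0$ when $e_i\ge A/2$, and $v^-_{i,k}=0$ when $e_i\le-A/2$. Along the chosen trajectories, define the functions of time

$$a^k_{ij}=\frac{\varphi_j^+v^+_{i,k}}{\ell_k(e_j-e_i)}+\frac{\varphi_j^-v^-_{i,k}}{\ell_k(e_i-e_j)},$$

where a fraction with zero numerator is zero. On the support of each numerator, its denominator is at least $\ell_k(A/4)$. So the weights are smooth and non-negative, and

$$\sum_ja^k_{ij}\le\frac{4\bar v_k}{\ell_k(A/4)}\le\delta,\qquad \sum_ja^k_{ij}\ell_k(e_j-e_i)=v^+_{i,k}-v^-_{i,k}=v_{i,k}.$$

The chosen trajectories thus form a periodic solution of this network. ∎

**Remark 3.** For the designs of Proposition 1, $\hat\alpha(0)=(1+\alpha_1)/2$ and $\hat\alpha(k)=\alpha_k$ for $k\ge1$. The largest link exponents allowed there give equality in every inequality (14). By part (a), the order $s^{1/p}$ of their gain is also optimal for large $s$.

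For ramps there is a second obstruction, which does not require us to choose the links. We state it for a fixed network in the general setting of Xie and Russo (2022a), with heterogeneous vector agents. Let $e,z_1,z_2$ be the stacks of the $e_i,z_{i,1},z_{i,2}$, and suppose that

$$\dot e=z_1-b_0,\qquad \dot z_1=z_2-\nabla H_1(e)-b_1,\qquad \dot z_2=-\nabla H_2(e)-b_2.\tag{15}$$

Here $H_1,H_2$ are $C^1$ and vanish at 0. Each $b_k$ is a continuous function $b_k(e,e',t)$, evaluated at $e'=e(t-\tau(t))$. The term $b_0$ includes the intrinsic error dynamics.

**Proposition 3.** *Assume that, for all $e,e',t$:*

- *A1: $|b_0|+|\nabla H_1(e)|+|\nabla H_2(e)|\le\sigma(|e|+|e'|)$, where $\sigma$ is non-decreasing and $\sigma(s)/\sqrt s\to0$ as $s\to\infty$;*
- *A2: $|b_1|+|b_2|\le C$;*
- *A3: $e^{\mathsf T}(\nabla H_2(e)+b_2)\ge c_0|e|-C(1+|e-e'|)$, where $c_0>0$.*

*Then there is $U_0$ such that $e$ is unbounded along every solution of (15) that has $e=0$ on the initial interval and $\frac12|z_1|^2+z_1^{\mathsf T}z_2>U_0$ at $t_0$.*

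*Proof.* By A1 and A2, solutions exist for all $t\ge t_0$. We use Chetaev's method, starting from a function of the type familiar for third order equations (Reissig, Sansone and Conti, 1974):

$$U=\tfrac12|z_1|^2+z_1^{\mathsf T}z_2-e^{\mathsf T}z_2+H_1(e)+H_2(e).$$

Along (15),

$$\dot U=|z_2|^2+e^{\mathsf T}(\nabla H_2+b_2)+z_2^{\mathsf T}(b_0-\nabla H_1-b_1)-b_0^{\mathsf T}(\nabla H_1+\nabla H_2)-z_1^{\mathsf T}(b_1+b_2).$$

Put $\Delta=\int_{t-\tau_{\max}}^t|\dot e(s)|\,ds$, $X=|e|+\Delta$ and $\Sigma=1+\sigma(2X)$. Then $|e-e'|\le\Delta$ and $|e|+|e'|\le2X$. Young's inequality gives

$$\dot U\ge\tfrac34|z_2|^2+c_0|e|-C_3(\Delta+|z_1|+\Sigma^2).$$

We remove the terms $\Delta$ and $|z_1|$ in turn. The functional

$$K=\int_{t-\tau_{\max}}^t(s-t+\tau_{\max})|\dot e(s)|\,ds\ge0$$

satisfies $\dot K=\tau_{\max}|\dot e|-\Delta\le\tau_{\max}(|z_1|+\Sigma)-\Delta$. Hence $U_1=U-(C_3+c_0)K$ obeys

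$$\dot U_1\ge\tfrac34|z_2|^2+c_0X-C_4(|z_1|+\Sigma^2).$$

Next let $\epsilon=c_0/(2C_4+2)$, $\Gamma=(1+\epsilon^2|e|^2+|z_1|^2)^{1/2}$ and $S=e^{\mathsf T}z_1/\Gamma$. Then $|\nabla_eS|\le2$ and $|\nabla_{z_1}S|\le2/\epsilon$. Moreover,

$$z_1^{\mathsf T}\nabla_eS=\frac{|z_1|^2}\Gamma-\frac{\epsilon^2(e^{\mathsf T}z_1)^2}{\Gamma^3}\ge\frac{|z_1|^4}{\Gamma^3}\ge\frac{|z_1|-1-\epsilon|e|}3 .$$

The last step holds because $\Gamma^2\le2|z_1|^2$ whenever its right side is positive. It follows that

$$3\dot S\ge|z_1|-1-\epsilon|e|-C(|z_2|+\Sigma).$$

Thus $U_2=U_1+3(C_4+1)S$ satisfies

$$\dot U_2\ge\tfrac12|z_2|^2+|z_1|+\tfrac{c_0}2X-C\Sigma^2\ge\tfrac12|z_2|^2+|z_1|+\tfrac{c_0}4X-C_5,$$

where we used $\Sigma^2=o(X)$ as $X\to\infty$.

If the last expression is less than 1, then $(e,z_1,z_2)$ lies in a fixed bounded set. Since $K\ge0$, this forces $U_2\le U_0$ for a constant $U_0$. So $U_2>U_0$ implies $\dot U_2\ge1$.

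At $t_0$ we have $U_2=\frac12|z_1|^2+z_1^{\mathsf T}z_2>U_0$, and therefore $U_2\to\infty$. If $e$ were bounded, Lemma 1 would bound $z_1$ and $z_2$, and $U_2$ would be bounded above. ∎

We can now answer the question of Section 3.1.

**Corollary 1.** *For the protocols (4) with $m\ge2$, the following minima are attained.*

*(i) The least growth of a tolerant design with $\nu_k=\alpha_k$ for all $k$ is $m/(m+1)$.*

*(ii) The least growth of a tolerant design with $\nu_k=\alpha_k$ for all $k\ne1$ is $(m-1)/m$.*

*(iii) For $m=2$, the least growth of any tolerant design is $1/2$.*

*Moreover, let $m=2$ and $\alpha_0,\alpha_1,\alpha_2<1/2$. Then, on every network and for every delay, each sufficiently large constant disturbance common to all agents produces an unbounded error from the initial data $e=0$, $r=0$.*

*Proof.* Proposition 1 provides the designs. For (i), take $p=m/(m+1)$ and $\ell_k=g_k$. For (ii) and (iii), take $p=(m-1)/m$, $\ell_1=\tanh$ and $\ell_k=g_k$ otherwise.

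For the lower bounds in (i) and (ii), call $k$ a *contact index* if $\hat\alpha(k)=\alpha_k$. Both $-1$ and $m$ are contact indices, and $\hat\alpha$ is affine between consecutive ones. Let $j<k$ be consecutive contact indices with $k\ge1$ and $\nu_k=\alpha_k$. Tolerance implies (14), so the slope of $\hat\alpha$ on $[j,k]$ is at most $-(1-\alpha_0)$. By concavity,

$$0\le\alpha_m\le\alpha_j-(m-j)(1-\alpha_0).\tag{16}$$

In case (i), let $k$ be the least contact index with $k\ge1$. Then $j\in\{-1,0\}$, and for both values (16) gives $\alpha_0\ge m/(m+1)$.

In case (ii), let $k$ be the least contact index with $k\ge2$. The only new possibility is $j=1$. It gives $\alpha_1\ge(m-1)(1-\alpha_0)$, and so $\max(\alpha_0,\alpha_1)\ge(m-1)/m$.

For the last assertion, all agents have the same error, so the link terms vanish. Apply Proposition 3 to one agent, with $b_0=g_0(e)$, $H_k'=g_k$ and $b_1=b_2=0$. Condition A3 holds because $e\,g_2(e)\ge g_2(1)(|e|-1)$. At $t_0$, $z_1$ equals the disturbance and $z_2=0$. This also proves the lower bound in (iii). ∎

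**Remark 4.** In class (ii), the proof shows that $\alpha_0<m/(m+1)$ forces $\alpha_1\ge(m-1)(1-\alpha_0)$. Proposition 1 attains this trade-off for every $\alpha_0$ in its range.

## 5. Application

We return to the formation problem of Xie and Russo (2022a). The statements in this section follow from the results above; no simulation is used.

### Unicycle dynamics

After feedback linearisation, each coordinate of a robot's hand position is an integrator, and the leader velocity is fed forward. The protocol of that paper is then (4) with $m=2$, linear $g_k$ and $\ell_k(s)=\tanh(k^\psi s)$. Each robot has at most three neighbours.

### Protocol design

Keep the graph and the link shapes, and replace the linear leader couplings by

$$g_0(s)=g_1(s)=\frac s{(1+s^2)^{1/4}},\qquad g_2(s)=\frac{\varepsilon s}{(1+s^2)^{1/2}}.\tag{17}$$

Proposition 1 applies with $p=1/2$. For small $\varepsilon$ and link gains at most $\delta/3$, the formation rejects every ramp and is scalable for each bound on the delay, with $\gamma(s)=C(s+s^2)$. All couplings of the top layer are now bounded.

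### Limits of the design

Replacing the three leader couplings by multiples of $\tanh$ fails for all positive gains, by Corollary 1.

Heterogeneous gains do not repair this on an undirected graph. Suppose all couplings are of $\tanh$ type with constant non-negative gains. Suppose also that the top layer has a connected graph with symmetric weights, and that at least one robot hears the leader on that layer. Then A1 and A2 hold with $H_1=H_2=0$. For A3, sum the inequality $s\tanh s'\ge|s|-1-2|s-s'|$ over the edges and leader links. The resulting weighted sum of the $|e_i-e_j|$ and of the leader-linked $|e_i|$ is a norm, so Proposition 3 applies.

Finally, the saturation of the links in (17) matters. If each link were given the shape of its leader coupling, then (14) with $k=1$ would read $\frac12\le\frac14$. By Proposition 2, arbitrarily weak time-varying links could then sustain an oscillation in some network. With matching shapes, the least growth is $2/3$.

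## 6. Conclusions

For the protocols (4), the linear growth required by the contraction conditions can be lowered to a square root when ramps are rejected, and no further. With $m$ layers, the least growth of a tolerant design is $m/(m+1)$ when link and leader exponents agree on all layers, and $(m-1)/m$ when layer 1 is exempt. A sublinear coupling on layer 0 necessarily makes the gain from large residual disturbances superlinear.

Two matters are left open. The constants $\varepsilon$ and $\delta$ come from a compactness argument, and we have not evaluated them. For $m\ge3$ and unrestricted link shapes, we have shown that $(m-1)/m$ suffices, but not that it is least.
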